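# The Iterates of PG-ExtraPush Stay Dense in Decentralized Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PG-ExtraPush and its undirected special case PG-EXTRA, every agent soft-thresholds its iterate. This paper asks how many zeros that produces on a typical sparse regression problem. With Gaussian data spread over many agents, a zero start and a small step size, the iterates converge linearly to a sparse, nondegenerate solution. We show that, with probability tending to one, all but a vanishing fraction of the entries that should be zero nevertheless never settle at zero. This holds for independent features with generic variances, on undirected expanders and on a class of directed networks. For isotropic features on the complete network we find the exact limiting density of false nonzeros. It is the probability that a random hyperplane misses the velocity curve of the centralized flow. For a $k$-sparse signal its mean is $1$ if $k=1$, is $3/4$ if $k=2$, and is always at least $1/\sqrt k$.

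## 1. Introduction

Let $n$ agents on a strongly connected directed network solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(s_i(x)+\lambda|x|_1\big),\qquad s_i(x)=\frac1{2m}|B_ix-b_i|^2,\tag{1.1}$$

where $B_i\in\mathbb R^{m\times p}$ and $b_i\in\mathbb R^m$ belong to agent $i$. This is a standard application of PG-EXTRA [2] and of its extension to directed networks, the PG-ExtraPush algorithm of Zeng, He and Wang [1]. Both treat the $\ell_1$ term by soft thresholding, which can return exact zeros. Such zeros select the variables and shorten the messages.

The centralized proximal gradient method finds the zeros of a nondegenerate solution after finitely many steps [3]. Liang, Fadili and Peyré [4, Theorem 3.3] prove finite identification for primal-dual splitting, assuming nondegeneracy of the primal-dual pair to which the run converges. Lu and Yang [5] and Díaz et al. [6] observe that this assumption often fails, and analyze identification and local rates without it; see also [7] for linear programs. Failure of identification at a degenerate solution is illustrated in [8]. Over networks, Zhao, Chen and Liu [9] prove identification for an auxiliary averaged sequence in dual averaging. We know of no result on how sparse the agents' own iterates typically become in PG-EXTRA or PG-ExtraPush.

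In this paper we answer that question for Gaussian data and small step sizes. The algorithm splits the optimal subgradient among the agents, and splittings strictly inside $[-\lambda,\lambda]$ exist off the support. However, each local gradient keeps drifting while the iterates converge. The drift pushes the local subgradient against $\pm\lambda$ and holds it there. Our work differs from the results above in two respects.

1. **On the results.** Failure is typical and occurs on well-posed, nondegenerate problems. In Theorem 1 the hypothesis of [4] fails at almost every off-support entry. Theorem 2 gives the density of false nonzeros exactly.
2. **On the analysis.** As the step size vanishes, the subgradients follow a reflected flow of the kind studied by Harrison and Reiman [10], with reflection matrix proportional to $I-A$, where $A$ is the mixing matrix. Column stochasticity makes this flow an $\ell_1$ contraction, by the sign argument familiar from [11]. Such a limit describes only bounded time intervals. To reach $t=\infty$ at a fixed step size, we adapt a Lyapunov argument of Benaïm [12, Section 6].

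Section 2 describes the network and Section 3 the algorithm. Section 4 states and proves the results. Section 5 gives examples, and Section 6 concludes.

**Notation:** In $\mathbb R^p$ and $\mathbb R^k$, $x\cdot y$ and $|x|$ are Euclidean and $|x|_1$ is the $\ell_1$ norm. For a sequence, $\Delta u^t=u^t-u^{t-1}$. The symbols $O_P$ and $o_P$ denote orders in probability as $n\to\infty$.

## 2. Problem reformulation

### 2.1. Network

Let $A$ be a column-stochastic mixing matrix that is irreducible and has positive diagonal. Let $A\phi=\phi$ with $\sum_i\phi_i=1$, and set

$$w=n\phi,\quad D=\operatorname{diag}(w),\quad W=D^{-1}AD,\quad K=\tfrac12(I-W),\quad N=I-K.$$

For vectors indexed by agents we use

$$\langle a,a'\rangle=\sum_i\phi_ia_ia_i',\qquad \|a\|_r^r=\sum_i\phi_i|a_i|^r,\qquad \bar a=\langle a,\mathbf 1\rangle,\qquad a_\perp=a-\bar a\mathbf 1 .$$

Write $\|a\|=\|a\|_2$, $\|a\|_K^2=\langle a,Ka\rangle$ and $\|a\|_N^2=\langle a,Na\rangle$. Operator norms and adjoints refer to this inner product. The number $\delta=\|W-W^*\|$ vanishes exactly when $A$ is reversible.

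**Assumption 1.** The matrices $A=A_n$ are deterministic. For constants $\sigma<1$ and $\kappa$ independent of $n$,

$$\|W-\mathbf 1\phi^T\|\le\sigma,\qquad \kappa^{-1}\le w_i\le\kappa,\qquad \delta\le\delta_0(\sigma,\kappa),$$

where $\delta_0>0$ is fixed in the proof of Lemma 2.

Some restriction on irreversibility is natural, since EXTRA can otherwise diverge for every step size [13].

**Property 1.** Let $\omega=(1-\sigma)/2$.

(i) The entries of $A^t\mathbf 1$ are bounded away from zero, and $A^t\mathbf 1-w=O(\gamma^t)$ for some $\gamma\in(0,1)$ [1, Property 1].

(ii) $\|Wa\|_1\le\|a\|_1$, $\ \|Ka\|\le\|a_\perp\|$ and $\|Na\|\le\|a\|$.

(iii) $\omega\|a_\perp\|^2\le\|a\|_K^2\le\|a_\perp\|^2$ and $\omega\|a\|^2\le\|a\|_N^2\le\|a\|^2$.

Parts (ii) and (iii) follow from $W\ge0$, $W\mathbf 1=\mathbf 1$, $\phi^TW=\phi^T$ and Assumption 1.

### 2.2. Problem with matrix notation

The matrix $\mathbf x\in\mathbb R^{n\times p}$ has the local copies $x_i$ as rows, and $\nabla\mathbf s(\mathbf x)$ has rows $\nabla s_i(x_i)$. The bar and $\perp$ act on each column. Put $H_i=B_i^TB_i/m$, $H=\frac1n\sum_iH_i$ and $s=\frac1n\sum_is_i$.

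## 3. The Algorithm

### 3.1. PG-ExtraPush

Start from $\mathbf z^0=\mathbf x^0=0$ and $\mathbf z^{1/2}=-\alpha\nabla\mathbf s(0)$. Because the $\ell_1$ norm is homogeneous, the iteration of [1] for $t\ge1$ is

$$\begin{aligned}\mathbf z^{t}&=\operatorname{soft}_{\alpha\lambda}(\mathbf z^{t-1/2}),\qquad \mathbf x^t=\operatorname{diag}(A^t\mathbf 1)^{-1}\mathbf z^t,\\ \mathbf z^{t+1/2}&=A\mathbf z^t+\mathbf z^{t-1/2}-\tfrac12(I+A)\mathbf z^{t-1}-\alpha\big(\nabla\mathbf s(\mathbf x^t)-\nabla\mathbf s(\mathbf x^{t-1})\big).\end{aligned}$$

For symmetric $A$ this is PG-EXTRA.

### 3.2. A second-order form

Let $X^t=D^{-1}\mathbf z^t$, which has the same signs as $\mathbf x^t$, and let $g^t=(\mathbf z^{t-1/2}-\mathbf z^t)/\alpha$. The row $g_i^t$ is a subgradient of $\lambda|\cdot|_1$ at $X_i^t$. Summing over agents gives, for $t\ge0$,

$$\bar X^{t+1}=\bar X^t-\frac\alpha n\sum_i\big(\nabla s_i(x_i^t)+g_i^{t+1}\big).\tag{3.1}$$

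For $t\ge1$ the iteration reads

$$N\Delta^2X^{t+1}+KX^{t+1}+\alpha D^{-1}\Delta g^{t+1}=-\alpha D^{-1}\big(\nabla\mathbf s(\mathbf x^t)-\nabla\mathbf s(\mathbf x^{t-1})\big),\tag{3.2}$$

and the subgradient property gives

$$\Delta g_{ij}^{t+1}X_{ij}^{t+1}\ \ge\ 0\ \ge\ \Delta g_{ij}^{t+1}X_{ij}^{t}.\tag{3.3}$$

## 4. Sparsity Analysis

### 4.1. Assumptions

**Assumption 2 (Gaussian data).** Fix $m\ge1$, a diagonal matrix $\Sigma\succ0$, and $x^\natural\in\mathbb R^p$ with support $S$ of size $k$, where $1\le k<p$. All rows of all $B_i$ are independent $\mathcal N(0,\Sigma)$ vectors. The entries of $b_i-B_ix^\natural$ are independent centered Gaussians of fixed variance, possibly zero, and are independent of the $B_i$. Finally, $\lambda=\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

Let $M=H_{SS}$. Define $x^*$ and $\chi(\tau)$, both supported on $S$, by

$$x_S^*=-M^{-1}\big(\nabla_Ss(0)+\lambda\operatorname{sgn}x_S^\natural\big),\qquad \chi_S(\tau)=(I-e^{-\tau M})x_S^*.$$

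Let $\eta=\min\{1/4,(\sqrt n\lambda)^{-1/2}\}$, which tends to zero.

**Property 2.** With probability tending to one:

(i) $H\succ0$, and $\operatorname{sgn}\chi(\tau)=\operatorname{sgn}x^\natural$ for $0<\tau\le\infty$;

(ii) $|\nabla_js(\chi(\tau))|\le\eta\lambda$ for $j\notin S$ and $0\le\tau\le\infty$;

(iii) the least eigenvalue $\mu$ of $M$ is simple, and its eigenvector is not orthogonal to $x_S^*$.

**Proof.** We have $H=\Sigma+O_P(n^{-1/2})$ and $\nabla s(0)=-\Sigma x^\natural+O_P(n^{-1/2})$. This gives (ii) and $x^*=x^\natural+o_P(1)$. The matrix $(I-e^{-\tau M})/\min\{\tau,1\}$ is continuous in $M$, uniformly in $\tau$. At $M=\Sigma_{SS}$ it is diagonal with entries bounded away from zero, which gives (i). Part (iii) holds almost surely for large $n$, because $M$ has a density and the noise is conditionally Gaussian. $\square$

On this event, $x^*$ is the unique solution of (1.1). It has support $S$ and is nondegenerate, and $\chi$ is the centralized subgradient flow from $0$. Denote the speed and direction of this flow by

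$$\nu=|\dot\chi|,\qquad \theta=\dot\chi_S/\nu .$$

The limit $\theta_\infty=\theta(\infty)$ is an eigenvector for $\mu$.

### 4.2. Main Results

Call $(i,j)$ an *off-support entry* if $j\notin S$. Let $\operatorname{dens}(t)$ be the fraction of off-support entries with $x_{ij}^t\ne0$.

**Theorem 1 (almost no zeros).** *Let Assumptions 1 and 2 hold, and suppose that $\min_{l\in S}\Sigma_{ll}$ is attained at a single index. Fix $\varepsilon>0$. With probability tending to one as $n\to\infty$, there is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0)$ all agents converge to $x^*$ at a linear rate, and:*

*(i) a fraction at least $1-\varepsilon$ of the off-support entries are nonzero for infinitely many $t$;*

*(ii) if $\delta\to0$ as $n\to\infty$, then $\liminf_{T\to\infty}\frac1T\sum_{t\le T}\operatorname{dens}(t)\ge1-\varepsilon$;*

*(iii) if $\delta=0$, then $\operatorname{dens}(t)\ge1-\varepsilon$ for all large $t$.*

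The condition on $\Sigma$ is generic, and it is automatic for $k=1$. It fails for isotropic features with $k\ge2$. In that case the flow turns very late, and the turn lets some agents reach zero. The next theorem counts them. For a standard Gaussian $\zeta\in\mathbb R^k$ independent of the data, let

$$\Psi_n=\mathbb P_\zeta\big\{\zeta\cdot e^{-\tau M}x_S^\natural\ne0\ \text{ for all }\tau\ge0\big\}.$$

**Theorem 2 (exact density).** *Let Assumption 2 hold with $\Sigma=I$, and let $A=\frac1n\mathbf 1\mathbf 1^T$. Fix $\varepsilon>0$. With probability tending to one, there is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0)$ all agents converge to $x^*$ at a linear rate, and*

$$|\operatorname{dens}(t)-\Psi_n|\le\varepsilon\quad\text{for all large }t.$$

*Moreover, for $nm\ge k$,*

$$\mathbb E\Psi_n\ \ge\ \frac2{4^k}\binom{2k}k\ \ge\ \frac1{\sqrt k},\tag{4.1}$$

*and the first inequality is an equality for $k=1,2$.*

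The false nonzeros decay geometrically, so a support test with a small numerical tolerance eventually succeeds. It is the exact sparsity supplied by the proximal step that is lost.

### 4.3. Proofs

Lemmas 1 and 2 show that the off-support entries are bounded on the scale $\alpha^2\nu$. Lemma 3 describes their limits as $\alpha\to0$, and Lemma 4 carries a bound to infinite time. The two theorems then follow by letting $n\to\infty$.

#### 4.3.1. The small-step limit

In this subsection, $n$ and data satisfying Property 2 are fixed. The symbols $O$ and $o$ refer to $\alpha\to0$, are uniform in $t$, and may depend on $n$ and the data. Constants $C$ depend only on $\sigma$ and $\kappa$, and in Lemma 1 also on $C_0$.

Consider sequences in $\mathbb R^n$ with

$$N\Delta^2u^{t+1}+Ku^{t+1}+h^{t+1}=f^t,\qquad \langle h^{t+1},u^{t+1}\rangle\ge0\ge\langle h^{t+1},u^t\rangle,\tag{4.2}$$

and let $E_t=\|\Delta u^t\|_N^2+\|u^t\|_K^2$. The skew parts of $K$ and $N$ have norm $\delta/4$. Pairing (4.2) with $2\Delta u^{t+1}$ and with $u^{t+1}$ therefore gives

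$$E_{t+1}-E_t+\omega\|\Delta^2u^{t+1}\|^2\le2\langle f^t,\Delta u^{t+1}\rangle+\delta\big(\|\Delta^2u^{t+1}\|+\|u^{t+1}\|\big)\|\Delta u^{t+1}\|,\tag{4.3}$$

$$\|u^{t+1}\|_K^2\le\langle f^t,u^{t+1}\rangle+\|\Delta^2u^{t+1}\|\,\|u^{t+1}\|.\tag{4.4}$$

We also have the identity

$$\langle\Delta u^{t+1},u^{t+1}\rangle-\langle\Delta u^t,u^t\rangle=\|\Delta u^{t+1}\|^2+\langle\Delta^2u^{t+1},u^t\rangle.\tag{4.5}$$

**Lemma 1.** *Suppose that (4.2) holds and that $\|u^t\|^2\le C_0E_t$ throughout. If $\delta$ is small enough in terms of $\sigma$ and $C_0$, there are numbers $U_t$ and $\vartheta=\vartheta(\sigma,C_0)<1$ such that*

$$C^{-1}U_t\le\|u^t\|^2+\|u^{t-1}\|^2\le CU_t,\qquad U_{t+1}\le\vartheta U_t+C\|f^t\|^2.$$

**Proof.** As for a damped wave equation, take $U_t=E_t-\beta\langle\Delta u^t,u^t\rangle$ with $\beta>0$ small. The norms of $u^t$, $u^{t-1}$ and $\Delta u^t$ are at most $C\sqrt{E_t}$. Hence $E_t/2\le U_t\le2E_t$, and the first claim follows. Combining (4.3) with $\beta$ times (4.4) and (4.5) yields

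$$U_{t+1}-U_t\le-\omega\|\Delta^2u^{t+1}\|^2-(\beta-C\delta)E_{t+1}+C\sqrt{E_{t+1}}\big((\beta+\delta)\|\Delta^2u^{t+1}\|+\|f^t\|\big).$$

Choose first $\beta$ and then $\delta/\beta$ small. By Young's inequality the right side is at most $-\frac\beta4E_{t+1}+C\|f^t\|^2$. $\square$

For mean-zero sequences the hypothesis holds with $C_0=1/\omega$.

**Lemma 2.** *For small $\alpha$, all agents converge linearly to $x^*$. There are $\nu_t>0$ and unit vectors $\theta^t$ such that, for $t\ge\lfloor4/\alpha\rfloor$,*

$$\begin{gathered}\nu_t=\nu(\alpha t)+o(1),\qquad \nu_{t+1}/\nu_t=1-\alpha\,\theta^t\cdot M\theta^t+O(\alpha^2),\\ \theta^t=\theta(\alpha t)+o(1),\qquad \Delta\theta^{t+1}=\alpha\dot\theta(\alpha t)+o(\alpha).\end{gathered}\tag{4.6}$$

*Fix $j\notin S$ and let $F$ be the $n\times k$ matrix with rows $-(H_i)_{jS}/w_i$. For the same $t$, the vectors*

$$u^t=\frac{X^t_{\cdot j}}{\alpha^2\nu_t},\qquad h^t=\frac{D^{-1}\Delta g^t_{\cdot j}}{\alpha\nu_t}$$

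*satisfy (4.2) with $f^t=F\theta^t+O(\alpha)$, and*

$$\|u^t\|\le R:=C\|F\|+1,\qquad \Big|\frac1n\sum_ig_{ij}^t\Big|\le\eta\lambda+o(1).\tag{4.7}$$

**Proof.** **1) The mean follows the flow.** Let $d^t=\bar X^t-\chi(\alpha t)$. We argue up to the first time that $d^t$ or $X_\perp^t$ has norm above $1$.

Project (3.2) onto mean-zero columns and regard both terms containing $\alpha$ as forcing. Lemma 1 with $h=0$ gives $X_\perp^t=O(\alpha)$. With (3.1), this gives $\Delta X^t=O(\alpha)$, and so $\mathbf x^t-X^t=O(\alpha t\gamma^t)=O(\alpha)$. Thus every row of $\mathbf x^t$ and $X^{t+1}$ is within $O(\alpha)$ of $\bar X^t$.

Compare (3.1) with $-\dot\chi-\nabla s(\chi)\in\lambda\partial|\chi|_1$, using monotonicity of the subdifferential between $X_i^{t+1}$ and $\chi(\alpha t)$. Since $\ddot\chi$ is bounded, we obtain

$$|d^{t+1}|^2\le\big(1-2\alpha\lambda_{\min}(H)\big)|d^t|^2+O(\alpha^2).$$

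Hence $d^t=O(\sqrt\alpha)$, and the stopping time is infinite.

**2) Lemma 1 applies to the off-support columns.** Let $a^t=X^t_{\cdot j}$ with $j\notin S$. By step 1 and Property 2(ii),

$$\Big|\Delta\bar a^{t}+\frac\alpha n\sum_ig_{ij}^{t}\Big|\le\alpha\big(\eta\lambda+o(1)\big)\le\frac{\alpha\lambda}3.\tag{4.8}$$

Since $\Delta\mathbf x^t=O(\alpha)$, the forcing in the projected equation has norm at most $2\kappa\alpha\lambda+O(\alpha^2)$. Hence $\|a_\perp^t\|\le C\alpha\lambda$ for $t\ge1/\alpha$.

If at most $3n/4$ entries of $a^t$ are positive, then $\bar a^t\le2\sqrt\kappa\|a_\perp^t\|$. Otherwise $\frac1n\sum_ig_{ij}^t>\lambda/2$, and (4.8) gives $\Delta\bar a^t\le-\alpha\lambda/6$. Therefore

$$\bar a^t\le\max\{C\alpha\lambda,\ \bar a^{t-1}-\alpha\lambda/6\},$$

and likewise for $-\bar a^t$. As $\bar a^t=O(\sqrt\alpha)$, it follows that $\|a^t\|\le C\alpha\lambda$ for $t\ge2/\alpha$.

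The same alternatives now show that either $\|a^t\|\le C\|a^t_\perp\|$ or $\|a^t\|\le C\|\Delta a^t\|$. So the hypothesis of Lemma 1 holds with $C_0=C_0(\sigma,\kappa)$. We choose $\delta_0$ to suit this $C_0$ and $1/\omega$.

**3) The scale $\alpha^2$.** For $t\ge2/\alpha$, step 1 shows that the columns of $g^t$ in $S$ are constant in time. Let $e^t=x_S^*-\bar X_S^t$, and extend vectors on $S$ by zero.

Apply Lemma 1 to the mean-zero parts of the columns in $S$ and, using (3.3), to the other columns. Let $V_t$ be $\gamma^t$ plus the sum of the resulting quantities $U_t$. Equation (3.1) gives

$$e^{t+1}=(I-\alpha M)e^t+O(\alpha\sqrt{V_t}),\qquad \Delta\mathbf x^t=\alpha\mathbf 1(Me^t)^T+O(\alpha^2|e^t|+\sqrt{V_t}).\tag{4.9}$$

The right side of (3.2) is $O(\alpha\|\Delta\mathbf x^t\|)$. Hence $V_{t+1}\le\vartheta'V_t+O(\alpha^4|e^t|^2)$, with $\vartheta'<1$ independent of $\alpha$.

At the start of this range, $V_t/|e^t|^2=O(\alpha^2)$. While this ratio is at most $1$, we have $|e^{t+1}|\ge(1-O(\alpha))|e^t|$. By induction, $V_t=O(\alpha^4|e^t|^2)$ for $t\ge3/\alpha$. Thus

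$$e^{t+1}=(I-\alpha M)e^t+O(\alpha^3|e^t|),$$

which proves linear convergence.

Set $\nu_t=|Me^t|$ and $\theta^t=Me^t/\nu_t$. Up to $O(\alpha^2)$ per step, $\theta^t$ is the Euler scheme for $\dot\theta=-(I-\theta\theta^T)M\theta$. It tracks $\theta$ uniformly in time, because $\theta_\infty$ is an exponentially stable equilibrium on the sphere. This proves (4.6).

Finally, $u^t=O(1)$, so dividing column $j$ of (3.2) by $\alpha^2\nu_{t+1}$ gives (4.2) with the stated forcing. Since $\Delta\bar a^t=O(\alpha^2)$, (4.8) gives the second bound in (4.7). At most $3n/4$ entries of $u^t$ then have either given strict sign. Lemma 1 applies to $u^t$ and gives the first bound. $\square$

Fix $j\notin S$ from now on, and put $u_\alpha(\tau)=u^{\lfloor\tau/\alpha\rfloor}$. Along sequences $\alpha\to0$ we use two kinds of weak $L^2_{\rm loc}$ limits.

- An *initial limit* $u$ is a limit of $u_\alpha$ on $[4,\infty)$ for which $g_{\cdot j}^{\lfloor\tau/\alpha\rfloor}$ also converges uniformly, to a function $g(\tau)$. Here we put $\varphi(\tau)=F\theta(\tau)$.
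- A *terminal limit* $u$ is a limit of $u_\alpha(T_\alpha+\cdot)$ on $\mathbb R$, where $T_\alpha\to\infty$. Here we put $\varphi\equiv\varphi_\infty:=F\theta_\infty$.

Both exist along subsequences, because $u^t$ is bounded, $\Delta g^t_{\cdot j}=O(\alpha\nu_t)$, and $\nu_t$ decays exponentially in $\alpha t$. In both cases let $h=\varphi-Ku$. Also let $J(a)=\|a\|_K^2-2\langle\varphi_\infty,a\rangle$.

**Lemma 3.** *The following hold, with (i) and (ii) valid outside a null set of times.*

*(i) An initial limit satisfies $\dot g=\nu Dh$, and $u_i\ne0$ only where $g_i=\lambda\operatorname{sgn}u_i$.*

*(ii) Every limit satisfies $u_ih_i=0$ for all $i$, and for $\tau<\tau'$,*

$$\|h(\tau')\|_1\le\|h(\tau)\|_1+\int_\tau^{\tau'}\|\dot\varphi\|_1.$$

*(iii) A terminal limit satisfies*

$$\limsup_{\alpha\to0}\int_0^1\|u_\alpha(T_\alpha+\tau)-u(\tau)\|_K^2\,d\tau\le CR^2\sqrt\delta.$$

*(iv) If $\delta=0$, every cluster point $u^\circ$ of $u_\alpha(T_\alpha+1)$ satisfies $J(u^\circ)\le\int_0^1J(u)$, where $u$ is the corresponding terminal limit.*

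**Proof.** (i) Multiply (4.2) by $\alpha\nu_{t+1}$ and sum. After summation by parts, the second differences contribute $O(\alpha)$, which gives $\dot g=\nu Dh$. If $g_i(\tau)<\lambda$, then $u_i^t\le0$ for $\alpha t$ near $\tau$ and small $\alpha$. This sign passes to the weak limit. The case $g_i(\tau)>-\lambda$ is symmetric.

(ii) For a terminal limit, let $t_\alpha=\lfloor T_\alpha/\alpha\rfloor$ and apply the same argument to $(g^t_{\cdot j}-g^{t_\alpha}_{\cdot j})/\nu_{t_\alpha}$. Along a subsequence, (i) holds with $\nu$ replaced by $e^{-\mu\tau}$ and with $[-\lambda,\lambda]$ replaced by closed, possibly unbounded, intervals.

In either case, $u_i\ne0$ only on two level sets of the locally Lipschitz function $g_i$. There $\dot g_i=0$ almost everywhere, so $u_ih_i=0$.

Change time to absorb the positive factor $\nu$ or $e^{-\mu\tau}$. Then $G=D^{-1}g$ satisfies $G'=\varphi-Ku$. Let a hat denote the increment over a fixed shift of the new time. The sign condition in (i) gives $\hat u_i\hat G_i\ge0$, so there are signs $\iota_i\in\{\pm1\}$ with $\iota_i\hat u_i=|\hat u_i|$ and $\iota_i\hat G_i=|\hat G_i|$. Almost everywhere,

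$$\|\hat G\|_1'=\langle\iota,\hat\varphi-K\hat u\rangle\le\|\hat\varphi\|_1-\tfrac12\big(\|\hat u\|_1-\|W\hat u\|_1\big)\le\|\hat\varphi\|_1.$$

Integrate, divide by the shift, and let the shift tend to zero.

(iii) Sum (4.3) over the window $\alpha t\in[T_\alpha,T_\alpha+1]$. By (4.6) and summation by parts, $\sum\langle f^t,\Delta u^{t+1}\rangle=O(1)$. The window average of $\|\Delta^2u^t\|$ is therefore at most $CR\sqrt\delta+o(1)$. Averaging (4.4) and using (ii),

$$\limsup\int_0^1\|u_\alpha(T_\alpha+\cdot)\|_K^2\le\int_0^1\langle\varphi,u\rangle+CR^2\sqrt\delta=\int_0^1\|u\|_K^2+CR^2\sqrt\delta.$$

Weak convergence gives the claim.

(iv) When $\delta=0$, (4.5) shows that the window average of $\|\Delta u^t\|^2$ also tends to zero. By (4.3) and (4.6), the quantity $E_t-2\langle F\theta^t,u^t\rangle$ increases by at most $O(\alpha)\|\Delta u^{t+1}\|+o(\alpha)$ per step in the window. Its final value is thus at most its average plus $o(1)$. By (iii), the average tends to $\int_0^1J(u)$. $\square$

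**Lemma 4.** *Fix a sequence $\alpha\to0$ with an initial limit, and let $Q^*=\operatorname{ess\,lim\,sup}_{\tau\to\infty}\|h(\tau)\|_1$ for that limit. Every terminal limit along a subsequence satisfies $\|h\|_1\le Q^*$ almost everywhere.*

**Proof.** Let $\mathcal B$ be the set of functions $[0,1]\to\mathbb R^n$ bounded by $R$. It is compact and metrizable in the weak topology. Let $\mathcal C\subset\mathcal B$ consist of the restrictions of terminal limits along subsequences. By a diagonal argument, $\mathcal C$ is closed and contains all cluster points, as $T\to\infty$, of the shifts $u(T+\cdot)$ of the initial limit.

On $\mathcal C$ define $Q(v)=\int_0^1\|\varphi_\infty-Kv\|_1$. Lemma 3(ii) gives $\int\|v\|_K^2=\int\langle\varphi_\infty,v\rangle$ on $\mathcal C$. Weak convergence within $\mathcal C$ therefore implies strong convergence of $Kv$, so $Q$ is continuous. Extend $Q$ continuously to $\mathcal B$ by Tietze's theorem. Weak lower semicontinuity of the norm gives $Q\le Q^*$ at the cluster points just mentioned. Hence

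$$\limsup_{T\to\infty}Q\big(u(T+\cdot)\big)\le Q^*.$$

Next, the set

$$\mathcal V=\big\{\|\varphi_\infty-Ka\|_1:\ a_i(\varphi_\infty-Ka)_i=0\text{ for all }i\big\}$$

is finite. Indeed, two such vectors with the same support satisfy $\|a-a'\|_K=0$, and so $Ka=Ka'$.

Choose $Q_1>Q^*$ outside $\mathcal V$, and choose $T_0$ with $Q(u(T+\cdot))<Q_1$ for $T\ge T_0$. The functions $T\mapsto Q(u_\alpha(T+\cdot))$ are continuous and converge locally uniformly to $Q(u(T+\cdot))$. Suppose that infinitely many of them reach $Q_1$ after $T_0$. Their first hitting times $T_\alpha$ tend to infinity.

In a terminal limit with these shifts, $\|h\|_1$ is nonincreasing. Its mean is at most $Q_1$ on $[-1,0]$ and equals $Q_1$ on $[0,1]$. So $\|h\|_1=Q_1$ almost everywhere on $[-1,1]$. This is impossible, since its values lie in $\mathcal V$.

Thus $Q\le Q_1$ on $\mathcal C$. Shifts of terminal limits are terminal limits, so monotonicity gives $\|h\|_1\le Q_1$ almost everywhere. Let $Q_1\downarrow Q^*$. $\square$

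We record two consequences of Lemma 3. For any $\xi\in\mathbb R^n$, every limit satisfies

$$\|u-\xi\|_K^2=\langle u-\xi,\varphi-K\xi\rangle+\langle\xi,h\rangle.\tag{4.10}$$

An initial limit also satisfies, on every interval $I\subset[4,\infty)$,

$$\Big|\int_I\nu\,\langle\xi,h\rangle\,d\tau\Big|\le2\kappa\lambda\|\xi\|.\tag{4.11}$$

#### 4.3.2. Proof of Theorem 1

Convergence is given by Lemma 2, and it suffices to treat one column $j\notin S$. All bounds below depend on the data but not on the chosen limits.

**1) A reference vector.** Let $l$ be the index of least variance in $S$. Let $\theta^\circ$ be the $l$-th unit vector multiplied by $\operatorname{sgn}x^\natural_l$, and put $f=F\theta^\circ$. The variables $w_if_i=\mp(H_i)_{jl}$ are independent and identically distributed, centered and atomless, with all moments finite. Hence $\bar f=o_P(1)$. Also $\|F\|,R=O_P(1)$.

Let $\xi$ be the mean-zero solution of $K\xi=f_\perp$. The map $f\mapsto\xi$ has norm at most $1/\omega$, so the rows of its matrix have Euclidean norm at most $\kappa/\omega$. Thus $\mathbb E\xi_i^4$ is uniformly bounded and $\|\xi\|_4=O_P(1)$.

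For $\beta>0$, let $\Lambda(\beta)=\sup_c\frac1n\#\{i:|\xi_i-c|\le\beta\}$. Chebyshev's inequality gives, for every $a\in\mathbb R^n$,

$$\frac1n\#\{i:a_i=0\}\le\Lambda(\beta)+\frac{\kappa}{\omega\beta^2}\|a-\xi\|_K^2.\tag{4.12}$$

To bound $\Lambda$, fix $i\ne i'$. Let $f'$ have entries $1/\phi_i$ at $i$, $-1/\phi_{i'}$ at $i'$, and zero elsewhere. Its image $\xi'$ under the same map satisfies

$$\xi_i'-\xi_{i'}'=\langle f',\xi'\rangle=\|\xi'\|_K^2\ge\omega\|f'\|^2=\omega(1/\phi_i+1/\phi_{i'}).$$

So in the linear form $f\mapsto\xi_i-\xi_{i'}$, the coefficient of $f_i$ or of $f_{i'}$ has modulus at least $\omega$. Conditioning on the other variables and counting pairs gives

$$\mathbb E\Lambda(\beta)^2\le\frac1n+\sup_c\mathbb P\big\{|(H_1)_{jl}-c|\le2\kappa\beta/\omega\big\}.\tag{4.13}$$

The last term is independent of $n$ and tends to zero with $\beta$.

**2) Terminal limits are close to $\xi$.** Let $\tau_n=4+\sqrt{\log(1/\lambda)}$. Since $M\to\Sigma_{SS}$ in probability and the least eigenvalue of $\Sigma_{SS}$ is simple,

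$$\sup_{\tau\ge\tau_n}|\theta(\tau)-\theta^\circ|+\int_{\tau_n}^\infty|\dot\theta|=o_P(1).$$

Also $\nu(\tau)\ge\nu(0)e^{-\|M\|\tau}$, so $\lambda/\int_{\tau_n}^\infty\nu=o_P(1)$.

For an initial limit, average (4.10) over $[\tau_n,\infty)$ with weight $\nu$ and use (4.11). On a set of times of positive measure we get $\|u-\xi\|_K=o_P(1)$, and hence $\|h\|=o_P(1)$. Lemma 3(ii) gives $Q^*=o_P(1)$.

By Lemma 4 and Hölder's inequality, every terminal limit satisfies

$$|\langle\xi,h\rangle|\le\|\xi\|_4\,\|h\|_1^{1/2}\|h\|^{1/2}=o_P(1).$$

By (4.10), it therefore satisfies

$$\operatorname{ess\,sup}_\tau\|u(\tau)-\xi\|_K=o_P(1).\tag{4.14}$$

**3) Counting zeros.** Suppose that a conclusion fails along a sequence $\alpha\to0$. We choose $T_\alpha\to\infty$ accordingly and pass to a terminal limit.

For (i), take $T_\alpha$ after the time at which all eventually zero entries have settled. These entries vanish in the limit on $[0,1]$, and we apply (4.12) to $u(\tau)$.

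For (ii), take a window $[T_\alpha,T_\alpha+1]$ whose average fraction of zeros exceeds $\varepsilon$. Average (4.12) over it, using (4.14) and Lemma 3(iii).

For (iii), let $T_\alpha+1$ be a time at which the fraction of zeros exceeds $\varepsilon$. Since $K$ is self-adjoint,

$$J(a)=\|a-\xi\|_K^2-\|\xi\|_K^2+2\langle K\xi-\varphi_\infty,a\rangle.\tag{4.15}$$

Lemma 3(iv) and (4.14) give $\|u^\circ-\xi\|_K=o_P(1)$, and we apply (4.12) to $u^\circ$.

In each case, failure implies $\varepsilon\le\Lambda(\beta)+o_P(1)$ for every fixed $\beta$. By (4.13), the probability of this event is arbitrarily small when $\beta$ is small and $n$ is large. $\square$

#### 4.3.3. Proof of Theorem 2

Now $w=\mathbf 1$, $\delta=0$ and $Ka=a_\perp/2$. Let $\zeta_i=-2(H_i)_{Sj}\in\mathbb R^k$. Given column $j$ of $B_i$, this vector is a centered isotropic Gaussian. Its density $\Phi(y)$ is therefore a strictly decreasing function of $|y|$.

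For any limit put $c=\bar u$ and $v_i=\zeta_i\cdot\theta+c$, with $\theta\equiv\theta_\infty$ for terminal limits. Then $|c|\le R$, and almost everywhere

$$2h_i=v_i-u_i,\qquad u_i\in\{0,v_i\},\qquad \frac1n\sum_i(v_i-u_i)=\frac1n\sum_i\zeta_i\cdot\theta.\tag{4.16}$$

**1) Preparations.** Let $\psi(\tau)=\theta(\tau)\cdot\theta_\infty$. In an eigenbasis of $M$, the coordinates of $\theta/\psi$ have constant signs and nonincreasing moduli. Hence $\psi$ is nondecreasing and

$$\theta(\tau)\cdot\theta(\tau')\ge\psi(\tau)/\psi(\tau')\qquad(\tau\le\tau').\tag{4.17}$$

The eigenvectors of $M$ are Haar distributed, and $\theta(0)\to x_S^\natural/|x^\natural|$ in probability. So $\limsup_n\mathbb P\{\psi(0)<\psi_0\}$ tends to zero with $\psi_0$.

Regard the data as the first $n$ terms of an infinite sequence. Almost surely, $x^*\to x^\natural$, $n^{1/3}\|M-I\|\to0$, and the empirical law of the $\zeta_i$ converges to $\Phi$ together with its second moments. Fix such a realization. It suffices to consider those $n$ for which Property 2 holds and $\psi(0)\ge\psi_0$. In the rest of the proof, $o(1)$ refers to $n\to\infty$ and is uniform over the chosen limits. "Most" means all but $o(n)$.

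Weak convergence to a law with a density is uniform over convex sets [14]. By uniform integrability, the same holds for integrals over convex sets of affine functions with bounded coefficients, and $o(n)$ agents contribute $o(1)$ to such averages. We apply this to the cones

$$\mathcal K_I=\{y:\ y\cdot\theta(\tau)>0\text{ for all }\tau\in I\}.$$

Translation by $\pm(\beta/\psi_0)\theta_\infty$ shifts every defining inequality by at least $\beta$. It changes the mass of the cone by an amount that tends to zero with $\beta$, uniformly in $I$. When counting agents, we may therefore assume that $|\zeta_i|$ is bounded and that membership holds or fails with a fixed margin.

**2) A single agent.** Consider an initial limit. For large $n$ we have $-2\le\dot\nu/\nu\le-1/2$. While $v_i\le-\beta$, the function $g_i$ decreases at rate at least $\beta\nu/2$ until it reaches $-\lambda$, and then stays there. For fixed $\beta$, bounded $|\zeta_i|$ and large $n$, this has two consequences.

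(a) If $v_i\le-\beta$ on $[5,\tau]$, then $g_i=-\lambda$ on $[6,\tau]$, and $u_i=v_i$ almost everywhere there.

(b) If $v_i\le-\beta$ on $[\tau,\tau+n^{1/4}]$, then $g_i<\lambda$ on $[\tau+n^{1/4},\infty]$.

Statement (a) holds because $\lambda\to0$. For (b), at the end of the interval $\lambda-g_i\ge\min\{2\lambda,\beta\nu(\tau)/8\}$. All later motion of $g_i$ totals at most $(|\zeta_i|+R)\nu(\tau)e^{-n^{1/4}/2}$, which is smaller.

Both statements also hold with the signs reversed. Since $|\dot\theta|\le\|M-I\|$, the direction $\theta$ changes by $o(1)$ over an interval of length $n^{1/4}$.

**3) The mean $c$ is small.** We claim that an initial limit satisfies $\operatorname{ess\,sup}_{\tau\ge5}|c(\tau)|=o(1)$. By (4.7),

$$\text{at most }(1+\eta)n/2\text{ of the }u_i\text{ have either given strict sign.}\tag{4.18}$$

Apply (4.10) and (4.11) on $[4,5]$ with $\xi_i=\zeta_i\cdot\theta(4)$, and then use Lemma 3(ii). This gives $\|h\|_1=o(1)$ on $[5,7]$. There most agents have $u_i=v_i$, so (4.18) forces $c=o(1)$.

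Suppose that the claim fails along a subsequence. Choose $\tau^*$, outside the exceptional null set, at which $|c|/\psi$ is within $1/n$ of its essential supremum on $[5,\infty)$. Then $\tau^*>7$. By symmetry and after passing to a subsequence, $c^*=c(\tau^*)$ converges to a positive number.

Put $\theta^*=\theta(\tau^*)$ and $y_i=\zeta_i+c^*\theta^*$. By (4.17),

$$v_i(\tau)\le y_i\cdot\theta(\tau)+1/n\quad\text{a.e. on }[5,\tau^*],\qquad v_i(\tau^*)=y_i\cdot\theta^*.$$

Let $\mathcal K=\mathcal K_{[5,\tau^*]}$ and $\mathcal L=\{y:y\cdot\theta^*>0\}\setminus\mathcal K$. At time $\tau^*$:

- most agents with $y_i\in-\mathcal K$ have $u_i=v_i$, by (a);
- most agents with $y_i\in\mathcal L$ have $g_i<\lambda$ by (b), and hence $u_i=0$;
- all agents with $y_i\in-\mathcal L$ have $v_i-u_i\ge v_i$.

The last identity in (4.16) now gives

$$\int_{\mathcal L}(y\cdot\theta^*)\big[\Phi(y-c^*\theta^*)-\Phi(y+c^*\theta^*)\big]dy+\frac1n\sum_{y_i\in\mathcal K}(v_i-u_i)\le o(1).$$

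The integrand is strictly positive because $\Phi$ is radially decreasing, and each summand is nonnegative. So both terms tend to zero. It follows that only $o(n)$ of the $y_i$ lie in $\mathcal L$, and that most agents with $y_i\in\mathcal K$ have $u_i>0$.

Thus most agents with $\zeta_i\cdot\theta^*>-c^*$ have $u_i>0$. Their fraction has a limit above $1/2$, which contradicts (4.18). The claim is proved.

**4) The terminal pattern.** Now let $\mathcal K=\mathcal K_{[5,\infty]}$ and $Z=\{i:|g_i(\infty)|<\lambda\}$. By steps 2 and 3, $Z$ agrees up to $o(n)$ agents with

$$\{i:\zeta_i\notin\mathcal K\cup(-\mathcal K)\},$$

and $2Q^*\le\frac1n\sum_{i\in Z}|\zeta_i\cdot\theta_\infty|+o(1)$. The subgradients converge to $g$ uniformly on $[4,\infty)$. Hence agents in $Z$ are exactly zero whenever $\alpha$ is small and $\alpha t$ is large.

For a terminal limit, Lemma 4 gives

$$\frac1n\sum_{i\in Z}|\zeta_i\cdot\theta_\infty+c|+\frac2n\sum_{i\notin Z}|h_i|\le\frac1n\sum_{i\in Z}|\zeta_i\cdot\theta_\infty|+o(1).$$

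The region describing $Z$ is centrally symmetric. So the first term on the left is at least the sum on the right minus $o(1)$, and $\sum_{i\notin Z}|h_i|=o(n)$. Symmetry and (4.16) then give $c|Z|/n=o(1)$.

Set $\xi_i=\zeta_i\cdot\theta_\infty$ off $Z$ and $\xi_i=0$ on $Z$. Then $u-\xi=(c-2h)\mathbf 1_{Z^c}$. Since $2|h_i|\le|\zeta_i|+R$, the preceding estimates imply $\|u-\xi\|_K=o(1)$.

Off $Z$ we have $K\xi-\varphi_\infty=-\bar\xi/2=o(1)$, while both $u$ and $u^\circ$ vanish on $Z$. Hence (4.15) and Lemma 3(iv) give $\|u^\circ-\xi\|_K=o(1)$. As $\zeta_i\cdot\theta_\infty$ has an atomless limiting law, most entries of $u^\circ$ outside $Z$ are nonzero.

The sequence $\alpha\to0$ and the times $T_\alpha$ were arbitrary. Therefore

$$\limsup_{\alpha\to0}\ \limsup_{t\to\infty}\Big|\operatorname{dens}(t)-2\int_{\mathcal K}\Phi\Big|=o(1).$$

The cone $\mathcal K$ is defined by the curve $e^{-\tau(M-\mu I)}\theta(5)$, $\tau\ge0$. This curve is uniformly within $o(1)$ of $e^{-\tau(M-\mu I)}x_S^\natural/|x^\natural|$. By the margin argument of step 1 and spherical symmetry, $2\int_{\mathcal K}\Phi=\Psi_n+o(1)$.

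**5) The mean of $\Psi_n$.** Let $\mu_1<\dots<\mu_k$ be the eigenvalues of $M$, with Haar-distributed eigenvectors $e_l$. Then

$$\zeta\cdot e^{-\tau M}x_S^\natural=\sum_lY_le^{-\tau\mu_l},\qquad Y_l=(\zeta\cdot e_l)(x_S^\natural\cdot e_l).$$

Up to a common positive factor, the $Y_l$ are distributed as independent products of two standard Gaussians. By Abel summation, the exponential sum has no zero on $[0,\infty)$ if all partial sums $Y_1+\dots+Y_l$ have the same sign.

For independent steps with a common symmetric atomless law, the first $k$ partial sums are all positive with probability $4^{-k}\binom{2k}k$, by Sparre Andersen's theorem [15]. Together with $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$, this proves (4.1). For $k\le2$ the sign condition is also necessary, as one sees from $\tau=0$ and $\tau\to\infty$. $\square$

## 5. Examples

### 5.1. Undirected and directed networks

Take the rule $A_{ij}=1/d_j$ used in [1], where $d_j$ is the out-degree including the self-loop. On undirected expanders of bounded degree, Assumption 1 holds with $\delta=0$, so Theorem 1(iii) applies.

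On a Paley tournament, every link between distinct agents is one-way. The matrix $A$ is circulant, with nontrivial eigenvalues $(1\pm\mathrm i\sqrt n)/(n+1)$. Hence $\delta\to0$, and Theorem 1(ii) applies.

Theorem 1(i) covers every family of doubly stochastic matrices whose second singular values lie below a suitable absolute constant.

### 5.2. Two-sparse signals

For $k=2$ in Theorem 2, the direction of $e^{-\tau M}x_S^\natural$ sweeps an angle $\Theta$ that is uniform on $[0,\pi/2]$. Thus $\Psi_n=1-\Theta/\pi$ is uniform on $[1/2,1]$. The final density remains random however large the network is.

### 5.3. Nonconvex penalties

The experiments in [1] also use $\ell_q$ penalties with $0\le q<1$. The nonzero outputs of their proximal maps are bounded away from zero. Every convergent run therefore reaches the support of its limit in finite time. Within this family, only the convex penalty $q=1$ allows a run to converge without doing so.

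## 6. Conclusion

On typical Gaussian sparse regression problems with many agents, PG-ExtraPush with a small step size converges linearly to a sparse solution through dense iterates. For generic feature variances almost no false entry settles at zero. For isotropic features on the complete network, the surviving fraction is an explicit solid angle.

The results have three limitations. The bound $\alpha_0$ depends on the instance and comes from compactness, so it is not explicit. The dimension $p$ is fixed as $n$ grows. The isotropic case with $k\ge2$ is treated only on the complete network. Removing these restrictions remains open.
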